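\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem*{remark*}{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\Hh}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\Ll}{\mathcal L}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\KK}{\mathbb K}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ud}{\,\mathrm d}
\DeclareMathOperator*{\esssup}{ess\,sup}

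\title{Information-preserving change of variable formulas and the value of knowing the clock for time-changed Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Brownian motion run on an independent time-change, which may be unbounded and may have infinitely many jumps. For strictly increasing time-changes we prove a change of variable formula that leads from a progressively enlarged Brownian filtration back to the original filtration, up to an independent randomisation. It applies to integrands that are constant across the jumps of the time-change. It gives an exact representation of the utility maximisation problem in market time, whatever the finite variation part of the price, and so answers a question of Di Nunno, Haferkorn, Khedher and Vanmaele.

We then allow any independent time-change, and assume that the drift has a square-integrable density with respect to it which is predictable from the time-change alone. For non-negative wealth we solve the power and logarithmic problems explicitly. For concave, strictly increasing utilities with sublinear power growth and finite value, we give a necessary and sufficient condition for advance knowledge of the time-change to be worthless. Outside an explicit degenerate case, this property in one market and at one initial wealth already forces the utility to be power or logarithmic.
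\end{abstract}

\section{Introduction}

A \emph{time-change} replaces calendar time by a random clock. We consider $M_s=W_{\Lambda_s}$, $0\le s\le T$, where $W$ is a Brownian motion and $\Lambda$ is an independent non-decreasing process. In a financial model $\Lambda$ measures trading activity. Computations are easiest in \emph{market time}, where the noise is $W$. Decisions, however, are taken in calendar time and must be based on the filtration $\FF$ generated by $M$ and $\Lambda$. A change of variable formula that is to be used for optimisation must therefore transport the information as well as the integrals.

The classical formulas, see \cite[Chapter X]{Jac79} and \cite{Kob11}, need an integrator that is constant on the intervals $[\Lambda_{s-},\Lambda_s]$. For $W$ this excludes jumps of the clock. Building on a lemma of Kusuoka \cite{Kus10} for deterministic clocks, Di Nunno, Haferkorn, Khedher and Vanmaele \cite[Theorems 3.3 and 3.4]{DHKV24} obtained formulas in both directions for bounded random clocks with finitely many jumps. They work with the initial enlargement $\HH$ of the Brownian filtration by the whole path of $\Lambda$. On returning to calendar time, their integrands may depend on the future of the clock. For utility maximisation the method thus gives only an upper bound. They show that the bound is attained for power and logarithmic utility under conditions on the drift, and they ask whether some filtration gives equality without conditions on the drift.

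\medskip
The \emph{first main contribution} of this paper is a formula that returns to $\FF$. Let $\Lambda$ be strictly increasing, with any number of jumps, and let $\KK$ be the filtration generated by $W$ and the inverse of $\Lambda$. Theorem \ref{thm:back} shows that every $\KK$-predictable Brownian integrand $\tilde\nu$ that is constant on the intervals $[\Lambda_{s-},\Lambda_s]$ satisfies
\[
\int_0^{\Lambda_s}\tilde\nu_r\ud W_r=\Big(\int_0^s\nu^b_u\ud M_u\Big)\Big|_{b=\beta},
\]
where the processes $\nu^b$ are $\FF$-predictable and $\beta$ is independent of $\F_T$. It follows that the market-time problem under $\KK$ has the same value as the original problem, for every price $S=S_0+M+A$ with $A$ adapted and of finite variation (Theorem \ref{thm:exact}). This answers the question above. The filtration that works enlarges the Brownian one but is smaller than $\HH$.

\medskip
The \emph{second main contribution} is to determine when the bound given by $\HH$ is attained. Here $\Lambda$ is any independent time-change, wealth is non-negative, and $A=\int\theta\ud\Lambda$, where $\theta$ is predictable from the clock and $\int_0^T\theta^2\ud\Lambda<\infty$. We construct a part $\Lambda^\circ$ of the continuous part $\Lambda^c$ of the clock, which runs only when there is no risk of a jump. Theorem \ref{thm:power} solves the power and logarithmic problems in terms of $\Lambda^\circ$. For a concave, strictly increasing utility $U$ with sublinear power growth, and provided the bound is finite, Theorem \ref{thm:iff} shows that the bound is attained \emph{if and only if}
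\begin{itemize}
\item $\int\theta^2\ud\Lambda^\circ=\int\theta^2\ud\Lambda^c$ over the trading period, and
\item either $U$ is power or logarithmic, or the final value of this integral is known by the time it starts to grow.
\end{itemize}
So the choice of utilities in \cite{DHKV24} is forced by the method. If the two integrals agree and take at most $n$ values, knowing the clock is worth at most a factor $n$ in initial capital, and this factor is sharp (Theorem \ref{thm:gap}).

\medskip
Solving the power utility problem by conditioning on an independent factor is the method of Kallsen and Muhle-Karbe \cite{KMK10}. They assume characteristics that are absolutely continuous in time and unchanged by the enlargement. The logarithmic problem has a general semimartingale solution \cite{GK03}, and it is well known that unbounded jumps constrain admissible portfolios \cite{KK07}. Abi Jaber et al.\ \cite{AGHH26} treat infinite-horizon consumption with continuous clocks, and allow a dependence between clock and noise that we do not. That an independent random horizon does not affect the power-optimal strategy is known, see \cite{BEJM08}. Mossin \cite{Mos68} characterised power and logarithmic utilities by myopia, and Kramkov and S\^{\i}rbu \cite{KrS06} by the existence of risk-tolerance wealth processes. Those characterisations require the property in all markets of a class, whereas Theorem \ref{thm:iff} needs one market and one initial wealth. Its proof combines the martingale method \cite{KS98} with Deny's description of the positive solutions of a convolution equation \cite{Den60}. Related uses of positive solutions of the heat equation appear in \cite{MZ10}.

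\medskip
Section \ref{S2} introduces the filtrations and analyses the jumps of the clock. Section \ref{S3} contains the change of variable formulas, and Section \ref{S4} applies them to utility maximisation. The proofs for Section \ref{S2} and two technical arguments are in the Appendix.

\section{Framework, enlarged filtrations and the jumps of the time-change}\label{S2}

Fix $T>0$ and a complete probability space carrying a Brownian motion $(W_r)_{r\ge0}$ and an independent \emph{time-change} $(\Lambda_s)_{0\le s\le T}$. By this we mean any finite, non-decreasing, c\`adl\`ag process with $\Lambda_0=\Lambda_{0-}=0$. Put $M=W_\Lambda$ and $\Lambda^c_s=\Lambda_s-\sum_{u\le s}\Delta\Lambda_u$. An integral $\int_a^b$ is taken over $(a,b]$.

We use the left-continuous generalised inverse
\[
\Gamma_r=\inf\{s\in[0,T]:\Lambda_s\ge r\},\qquad \inf\emptyset=\infty,
\]
and give all integrands the value $0$ at time $\infty$. On $[0,\Lambda_T]$ it differs from the inverse in \cite{DHKV24} at countably many points at most. For $s\in[0,T]$ and Borel $f\ge0$,
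\begin{equation}\label{eq:inv}
\Gamma_r\le s\iff r\le\Lambda_s,\qquad \int_0^sf\ud\Lambda=\int_0^{\Lambda_s}f(\Gamma_r)\ud r .
\end{equation}
Moreover $\Lambda_{\Gamma_r-}\le r\le\Lambda_{\Gamma_r}$ for $r\le\Lambda_T$. If $\Lambda$ is strictly increasing, then also
\begin{equation}\label{eq:inv2}
\Lambda_{s-}\le r\iff s\le\Gamma_r ,
\end{equation}
so that $\Gamma=s$ on $[\Lambda_{s-},\Lambda_s]$. A process in market time is \emph{$\Lambda$-adapted} if it is constant on each closed interval $[\Lambda_{s-},\Lambda_s]$.

\subsection{Two enlarged filtrations}

All filtrations are completed and made right-continuous. In calendar time, $\FF^\Lambda$ is generated by $\Lambda$, and $\FF$ by $(\Lambda,M)$.

\begin{definition}
The \emph{initial enlargement} $\HH$ and the \emph{progressive enlargement} $\KK$ are generated, respectively, by
\[
\sigma(W_u:u\le r)\vee\F^\Lambda_T\qquad\text{and}\qquad \K^0_r=\sigma(W_u,\Gamma_u:u\le r),\qquad r\ge0 .
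\]
\end{definition}

By independence, $W$ is a Brownian motion in $\HH$, and hence in $\KK\subseteq\HH$. Since $\{\Lambda_s<r\}=\{\Gamma_r>s\}$, each $\Lambda_s$ is a $\KK$-stopping time. With $\hat\K_s=\K_{\Lambda_s}$ and $\hat\Hh_s=\Hh_{\Lambda_s}$ we get
\[
\FF^\Lambda\subseteq\FF\subseteq\hat\KK\subseteq\hat\HH .
\]
The process $\Lambda$ is $\hat\HH$-predictable. Optional sampling on the events $\{\Lambda_T\le n\}\in\Hh_0$ shows that $M$ is a locally square-integrable $\hat\HH$-martingale with $\langle M\rangle=\Lambda$.

For $\GG\in\{\FF,\hat\HH\}$, let $\Ll(\GG)$ be the set of $\GG$-predictable $\nu$ with $\int_0^T\nu^2\ud\Lambda<\infty$ a.s. We construct $\int\nu\ud M$ in $\hat\HH$. For $\nu\in\Ll(\FF)$ it is also the semimartingale integral in $\FF$, since such integrals are unchanged when the filtration shrinks \cite{Jac80}. By Lenglart's inequality, $\int_0^T(\nu^n-\nu)^2\ud\Lambda\to0$ a.s.\ implies that the integrals converge uniformly in probability.

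For $\GG\in\{\KK,\HH\}$, let $\tilde\Ll(\GG)$ be the set of $\Lambda$-adapted, $\GG$-predictable $\tilde\nu$ with $\int_0^{\Lambda_T}\tilde\nu_r^2\ud r<\infty$ a.s.

\begin{lemma}\label{lem:proj}
Let $\sigma\le T$ be an $\FF^\Lambda$-stopping time and let $Y$ be bounded and $\F_\sigma$-measurable. Then $\EE[Y\mid\F^\Lambda_T]$ is $\F^\Lambda_\sigma$-measurable.
\end{lemma}

\subsection{Analysis of the jumps of the time-change}

Enumerate the jumps of $\Lambda$, without repetition, by $\FF^\Lambda$-stopping times $\tau_n$, $n\ge1$, with values in $(0,T]\cup\{\infty\}$. Put $(a_n,\delta_n)=(\Lambda_{\tau_n-},\Delta\Lambda_{\tau_n})$ if $\tau_n\le T$, and $(a_n,\delta_n)=(\Lambda_T+n,1)$ otherwise. The part of $W$ that the clock skips is described by
\begin{equation}\label{eq:bridge}
\beta^n_u=\delta_n^{-1/2}\big(W_{a_n+u\delta_n}-W_{a_n}-u(W_{a_n+\delta_n}-W_{a_n})\big),\qquad 0\le u\le1 .
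\end{equation}
We view $\beta=(\beta^n)_{n\ge1}$ as a random element of $\X=C[0,1]^{\mathbb N}$, with law $\PP_\beta$.

\begin{lemma}\label{lem:jumps}
\begin{itemize}
\item[i)] The random element $\beta$ is independent of $\F_T$.
\item[ii)] If $\nu$ is $\hat\HH$-predictable, then $\nu_{\tau_n}\ind_{\{\tau_n\le T\}}$ is $\Hh_{a_n}$-measurable. On $\{\tau_n\le T\}$, the law of $\Delta M_{\tau_n}$ given $\Hh_{a_n}$ is $\mathcal N(0,\delta_n)$.
\end{itemize}
\end{lemma}

\begin{definition}
An $\FF$-predictable set $D\subseteq\Omega\times(0,T]$ is \emph{safe} if almost surely it contains no jump time of $\Lambda$.
\end{definition}

\begin{proposition}\label{prop:safe}
There is an $\FF^\Lambda$-predictable safe set $D^\circ$ such that $\int_0^T\ind_{D\setminus D^\circ}\ud\Lambda=0$ a.s.\ for every safe set $D$. Put
\[
\Lambda^\circ_s=\int_0^s\ind_{D^\circ}\ud\Lambda .
\]
If $\Pi$ is the $\FF^\Lambda$-compensator of $\sum_{u\le\cdot}(\Delta\Lambda_u\wedge1)$, then $\mathrm d\Lambda^\circ$ is a.s.\ the singular part of $\mathrm d\Lambda^c$ with respect to $\mathrm d\Pi$.
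\end{proposition}

For instance, $\Lambda^\circ=\Lambda^c$ if the clock jumps only at predictable times, and $\Lambda^\circ=0$ for a subordinator with non-zero L\'evy measure. If $\Lambda_s=s+\ind_{\{s\ge\tau\}}$ with $\tau$ exponential, then $\Lambda^\circ_s=(s-\tau)^+$.

\section{Change of variable formulas that preserve the information}\label{S3}

We first extend \cite[Theorems 3.3 and 3.4]{DHKV24} to all time-changes, with no continuity or moment condition on the integrand. This step is a monotone class argument of a classical kind.

\begin{proposition}\label{prop:cov}
\begin{itemize}
\item[i)] If $\nu\in\Ll(\hat\HH)$, then $\nu\circ\Gamma$ is $\HH$-predictable and, almost surely,
\begin{equation}\label{eq:forward}
\int_0^s\nu_u\ud M_u=\int_0^{\Lambda_s}\nu_{\Gamma_r}\ud W_r,\qquad 0\le s\le T .
\end{equation}
If $\nu\in\Ll(\FF)$, then $\nu\circ\Gamma$ is $\KK$-predictable and the integral is $\FF$-adapted.
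\item[ii)] If $\tilde\nu\in\tilde\Ll(\HH)$, then $\tilde\nu\circ\Lambda\in\Ll(\hat\HH)$ and, almost surely,
\[
\int_0^{\Lambda_s}\tilde\nu_r\ud W_r=\int_0^s\tilde\nu_{\Lambda_u}\ud M_u,\qquad 0\le s\le T .
\]
\end{itemize}
\end{proposition}

\begin{proof}
i) Integrands carried by time $0$ are trivial. Let $\nu=\ind_F\ind_{(u,T]}$ with $F\in\hat\Hh_u$. By \eqref{eq:inv}, $\nu\circ\Gamma=\ind_F\ind_{(\Lambda_u,\Lambda_T]}$. This process is $\HH$-predictable, and it is $\KK$-predictable if $F\in\F_u\subseteq\hat\K_u$. Both sides of \eqref{eq:forward} equal $\ind_F(M_s-M_{s\wedge u})$.

By \eqref{eq:inv}, all the assertions are preserved when $\nu^n\to\nu$ pointwise and $\int_0^T(\nu^n-\nu)^2\ud\Lambda\to0$ a.s. The monotone class theorem gives them for bounded $\nu$, and truncation gives the general case.

ii) If $\eta$ is continuous and $\HH$-adapted, then $\eta\circ\Lambda_-$ is left-continuous and $\hat\HH$-adapted. Hence $\eta\circ\Lambda_-$ is $\hat\HH$-predictable for every $\HH$-predictable $\eta$. In particular, so is $\nu=\tilde\nu\circ\Lambda_-=\tilde\nu\circ\Lambda$. Since $r\in[\Lambda_{\Gamma_r-},\Lambda_{\Gamma_r}]$, we have $\nu\circ\Gamma=\tilde\nu$ on $[0,\Lambda_T]$. Now apply \eqref{eq:inv} and i).
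\end{proof}

Taking $\nu_s=1+s$ shows that $\KK$ is the smallest filtration to which $W$ and all the processes $\nu\circ\Gamma$, $\nu\in\Ll(\FF)$, are adapted. For strictly increasing $\Lambda$ these processes belong to $\tilde\Ll(\KK)$. The main result of this section is the converse, up to the independent parameter $\beta$. We write $\mathcal P(\FF)$ for the predictable sigma-algebra.

\begin{theorem}\label{thm:back}
Let $\Lambda$ be strictly increasing and $\tilde\nu\in\tilde\Ll(\KK)$. There are a $\mathcal P(\FF)\otimes\B(\X)$-measurable family $(\nu^b)_{b\in\X}$ and an $\F_T\otimes\B(\X)$-measurable family $(Y^b)_{b\in\X}$ of c\`adl\`ag processes such that
\begin{equation}\label{eq:family}
\nu^b\in\Ll(\FF)\quad\text{and}\quad Y^b=\int_0^\cdot\nu^b\ud M\quad\text{a.s.,}\qquad\text{for $\PP_\beta$-a.e.\ }b,
\end{equation}
and, almost surely,
\[
\tilde\nu_{\Lambda_s}=\nu^\beta_s,\qquad \int_0^{\Lambda_s}\tilde\nu_r\ud W_r=Y^\beta_s,\qquad 0<s\le T .
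\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:jumps} i), every $E\in\F_T\otimes\B(\X)$ satisfies
\begin{equation}\label{eq:transfer}
\PP\{\omega:(\omega,\beta(\omega))\in E\}=(\PP\otimes\PP_\beta)(E).
\end{equation}
Let $\mathcal V$ be the vector space of those $\nu\in\Ll(\hat\HH)$ for which there are measurable families satisfying \eqref{eq:family} with, almost surely, $\nu=\nu^\beta$ on $(0,T]$ and $\int\nu\ud M=Y^\beta$. By Proposition \ref{prop:cov} ii), it suffices to show that $\tilde\nu\circ\Lambda_-\in\mathcal V$.

\emph{Step 1: limits.} We use the argument for integrals depending on a parameter from \cite{SY78}. Suppose $\nu^n\in\mathcal V$, $\nu^n\to\nu$ pointwise, and $\int_0^T(\nu^n-\nu)^2\ud\Lambda\to0$ a.s. Define $\nu^b=\lim_n\nu^{n,b}$ where this limit exists in $\R$, and $\nu^b=0$ elsewhere. Then $\nu^\beta=\nu$ on $(0,T]$ a.s.

By \eqref{eq:transfer}, for a.e.\ $b$ we have $\int_0^T(\nu^{n,b}-\nu^b)^2\ud\Lambda\to0$ a.s. So $\nu^b\in\Ll(\FF)$, and $Y^{n,b}\to\int\nu^b\ud M$ uniformly in probability. The sequence $(Y^{n,b})$ is therefore Cauchy in $\PP\otimes\PP_\beta$-measure for the supremum norm. Let $Y^b$ be the limit of an a.e.\ uniformly convergent subsequence, and zero where that subsequence does not converge. Then \eqref{eq:family} holds. Applying \eqref{eq:transfer} again gives $Y^\beta=\lim Y^{n,\beta}=\int\nu\ud M$ along the subsequence. Thus $\nu\in\mathcal V$.

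\emph{Step 2: elementary integrands.} Let $\eta=\ind_F\ind_{(a,\infty)}$ with $a\ge0$ and $F\in\K^0_a$. Put $\sigma=\Gamma_a\wedge T$ and $F'=F\cap\{\sigma<T\}$. By \eqref{eq:inv2},
\[
\eta\circ\Lambda_-=\ind_{F'}\ind_{(\sigma,T]} .
\]
We claim that $F'\in\F_\sigma\vee\sigma(\beta)$. Fix $r\le a$ and work on $\{\sigma<T\}$, where the $\FF$-stopping time $\Gamma_r$ is at most $\sigma$. If $\Lambda$ is continuous at $\Gamma_r$, then $W_r=M_{\Gamma_r}$. If $\Gamma_r=\tau_n$, then \eqref{eq:bridge} gives
\[
W_r=M_{\tau_n-}+u\,\Delta M_{\tau_n}+\sqrt{\delta_n}\,\beta^n_u,\qquad u=(r-a_n)/\delta_n .
\]
So on $\{\sigma<T\}$ both $\Gamma_r$ and $W_r$ are $\F_\sigma\vee\sigma(\beta)$-measurable, which proves the claim.

Write $\ind_{F'}=f(\cdot,\beta)$ with $f$ bounded and $\F_\sigma\otimes\B(\X)$-measurable. The families
\[
\nu^b=f(\cdot,b)\ind_{(\sigma,T]},\qquad Y^b_s=f(\cdot,b)(M_s-M_{s\wedge\sigma})
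\]
show that $\eta\circ\Lambda_-\in\mathcal V$.

\emph{Step 3.} The sets $F\times(a,\infty)$ of Step 2 form a $\pi$-system. Up to evanescent sets, it generates the $\KK$-predictable sigma-algebra on $\Omega\times(0,\infty)$. Also $\Lambda_{s-}>0$ for $s>0$. By Step 1 and the monotone class theorem, $\eta\circ\Lambda_-\in\mathcal V$ for every bounded $\KK$-predictable $\eta$. Finally, apply Step 1 to the truncations of $\tilde\nu\circ\Lambda_-$.
\end{proof}

\section{Application to utility maximisation}\label{S4}

\subsection{The optimisation problem}

The interest rate is zero and the risky asset has price
\[
S=S_0+M+A,
\]
where $A$ is c\`adl\`ag, $\FF$-adapted and of finite variation, with $A_0=0$. Fix a starting time $t\in[0,T)$ and a capital $x>0$.

A \emph{utility} is a concave, strictly increasing function $U:(0,\infty)\to\R$ with $U(v)\le C(1+v^\alpha)$ for some $C>0$ and $\alpha\in(0,1)$. No smoothness is assumed, and $U(0):=U(0+)$. Put $U_p(v)=v^{1-p}/(1-p)$ for $p>0$, $p\ne1$, and $U_1=\log$. We call $U$ \emph{isoelastic} if it is a positive affine transformation of some $U_p$. A conditional expectation is taken to be $-\infty$ wherever that of the negative part is infinite.

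\begin{definition}
For $\GG\in\{\FF,\hat\HH\}$, the set $\A_\GG$ of \emph{admissible strategies} consists of all $\nu\in\Ll(\GG)$ such that, almost surely, $\int_0^T|\nu|\,|\mathrm dA|<\infty$ and
\[
V_s(\nu):=x+\int_t^s\nu\ud S\ge0,\qquad t\le s\le T .
\]
\end{definition}

With $J(\nu)=\EE[U(V_T(\nu))\mid\F_t]$, the original problem and the problem of an investor who knows the clock have the values
\[
u_\FF(x)=\esssup_{\nu\in\A_\FF}J(\nu),\qquad u_{\hat\HH}(x)=\esssup_{\nu\in\A_{\hat\HH}}\EE[U(V_T(\nu))\mid\hat\Hh_t].
\]

\subsection{The optimisation problem under the progressive enlargement}

In this subsection $\Lambda$ is strictly increasing, as in \cite[Section 4]{DHKV24}. For $\GG\in\{\KK,\HH\}$, let $\tilde\A_\GG$ consist of all $\tilde\nu\in\tilde\Ll(\GG)$ that are pathwise integrable with respect to $A\circ\Gamma$ on $[0,\Lambda_T]$ and satisfy
\[
\tilde V_s(\tilde\nu):=x+\int_{\Lambda_t}^{\Lambda_s}\tilde\nu\ud W+\int_{\Lambda_t}^{\Lambda_s}\tilde\nu\ud(A\circ\Gamma)\ge0,\qquad t\le s\le T .
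\]
The value in market time is
\[
\tilde u_\GG(x)=\esssup_{\tilde\nu\in\tilde\A_\GG}\EE[U(\tilde V_T(\tilde\nu))\mid\mathcal G_{\Lambda_t}].
\]
By \eqref{eq:inv2}, $\mathrm d(A\circ\Gamma)$ is the image of $\mathrm dA$ under the injective map $s\mapsto\Lambda_{s-}$. Together with Proposition \ref{prop:cov}, this gives
\begin{equation}\label{eq:wealths}
\tilde V(\tilde\nu)=V(\tilde\nu\circ\Lambda),\qquad V(\nu)=\tilde V(\nu\circ\Gamma).
\end{equation}
Hence $\tilde u_\HH=u_{\hat\HH}$. For our classes of strategies, this is the upper bound of \cite[Proposition 4.1]{DHKV24}. Under $\KK$ the bound becomes an identity.

\begin{theorem}\label{thm:exact}
Let $\Lambda$ be strictly increasing. For every finite variation part $A$ and every utility $U$,
\[
\tilde u_\KK(x)=u_\FF(x)\quad\text{a.s.}
\]
Moreover, $\EE[U(V_T(\nu))\mid\hat\K_t]=J(\nu)$ for all $\nu\in\A_\FF$.
\end{theorem}

\begin{proof}
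Put $\mathcal J=\F_t\vee\sigma(\beta)$. For a non-negative $\F_T\otimes\B(\X)$-measurable family $g=(g^b)$, let $\bar g$ be its conditional expectation given $\F_t\otimes\B(\X)$ under $\PP\otimes\PP_\beta$. Starting from products and using independence, one obtains
\begin{equation}\label{eq:freeze}
\bar g^{\,b}=\EE[g^b\mid\F_t]\ \text{ for a.e.\ }b,\qquad \bar g^{\,\beta}=\EE[g^\beta\mid\mathcal J].
\end{equation}

We first show that $\hat\K_t\subseteq\mathcal J$. Given $F\in\hat\K_t$, apply Theorem \ref{thm:back} to $\ind_F\ind_{(\Lambda_t,\infty)}\in\tilde\Ll(\KK)$ and put $g^b=\limsup_n|\nu^b_{t+1/n}|\wedge1$. Then $g^\beta=\ind_F$ a.s., and each $g^b$ is $\F_t$-measurable. By \eqref{eq:freeze} and \eqref{eq:transfer}, $\ind_F=\bar g^{\,\beta}$ a.s., so $F\in\mathcal J$.

Let $\nu\in\A_\FF$. Since $V_T(\nu)$ is $\F_T$-measurable, $\EE[U(V_T(\nu))\mid\mathcal J]=J(\nu)$. The same then holds with the intermediate sigma-algebra $\hat\K_t$. As $\nu\circ\Gamma\in\tilde\A_\KK$, we get $\tilde u_\KK(x)\ge u_\FF(x)$.

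Conversely, let $\tilde\nu\in\tilde\A_\KK$, take the families of Theorem \ref{thm:back}, and set
\[
V^b_s=x+Y^b_s-Y^b_t+\int_t^s\nu^b\ud A .
\]
By \eqref{eq:wealths}, $V^\beta=\tilde V(\tilde\nu)$. By \eqref{eq:transfer}, for a.e.\ $b$ the Stieltjes integral exists and $V^b\ge0$ a.s. So $\nu^b\in\A_\FF$ and $J(\nu^b)\le u_\FF(x)$ a.s., for a.e.\ $b$. Apply \eqref{eq:freeze} to the positive and negative parts of $U(V^b_T)$, and then \eqref{eq:transfer}. This yields
\[
\EE[U(\tilde V_T(\tilde\nu))\mid\mathcal J]\le u_\FF(x).
\]
Conditioning on $\hat\K_t$ completes the proof.
\end{proof}

\subsection{The optimisation problem under the initial enlargement}

From now on $\Lambda$ is again an arbitrary time-change. We use two conditions on the drift.

\begin{assumption}\label{A1}
$A=\int_0^\cdot\theta\ud\Lambda$ for some $\theta\in\Ll(\FF)$.
\end{assumption}

\begin{assumption}\label{A2}
Assumption \ref{A1} holds and $\theta$ is $\FF^\Lambda$-predictable.
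\end{assumption}

For $s\in[t,T]$ put
\[
K^\circ_s=\int_t^s\theta^2\ud\Lambda^\circ,\qquad K^c_s=\int_t^s\theta^2\ud\Lambda^c ,
\]
so that $K^\circ\le K^c$. We treat the two investors together. Let $D=D^\circ$ if $\GG=\FF$, and $D=\{\Delta\Lambda=0\}$ if $\GG=\hat\HH$. In either case set
\begin{equation}\label{eq:BZ}
\vartheta=\theta\ind_D\ind_{(t,T]},\qquad K=\int_t^\cdot\vartheta^2\ud\Lambda,\qquad B=\int_t^\cdot\vartheta\ud S,\qquad Z=e^{-B+K/2}.
\end{equation}
Thus $K=K^\circ$ in the first case and $K=K^c$ in the second. The process $B-K=\int\vartheta\ud M$ is a continuous local $\hat\HH$-martingale with bracket $K$.

\begin{lemma}\label{lem:super}
Under Assumption \ref{A1}, for every $\nu\in\A_\GG$ the wealth $V(\nu)$ is continuous and $ZV(\nu)$ is an $\hat\HH$-supermartingale on $[t,T]$.
\end{lemma}

\begin{proof}
Write $V=V(\nu)$. On $\{t<\tau_n\le T\}$ we have
\[
0\le V_{\tau_n}=V_{\tau_n-}+\nu_{\tau_n}\theta_{\tau_n}\delta_n+\nu_{\tau_n}\Delta M_{\tau_n}.
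\]
By Lemma \ref{lem:jumps} ii), the right-hand side is conditionally Gaussian with variance $\nu_{\tau_n}^2\delta_n$. It can be non-negative almost surely only if $\nu_{\tau_n}=0$ a.s. So $V$ is continuous.

If $\GG=\FF$, the set $\{\nu\ind_{(t,T]}\ne0\}$ is therefore safe, and Proposition \ref{prop:safe} applies. In both cases $\nu=\nu\ind_D$ holds $\mathrm d\Lambda$-a.e.\ on $(t,T]$. Hence $\mathrm dV=\nu\ud M+\nu\vartheta\ud\Lambda$. Since $\mathrm dZ=-Z\vartheta\ud M$, integration by parts gives $\mathrm d(ZV)=Z(\nu-V\vartheta)\ud M$. A non-negative local martingale starting at $x$ is a supermartingale.
\end{proof}

We next recall the solution of the Black--Scholes problem with a known horizon $k$, in a form that needs no smoothness; compare \cite[Chapter 3]{KS98}. For $y>0$ and $v\ge0$ put
\[
U^*(y)=\max_{w\ge0}\{U(w)-yw\},\qquad \Phi(y,v)=U^*(y)+yv-U(v)\ge0,
\]
and let $I(y)$ be the largest maximiser. The maximiser is unique for all but countably many $y$. The function $I$ is non-increasing, with $I(0+)=\infty$ and $I(\infty)=0$. Comparison with $w=1$ and the growth condition give $I(y)\le C'(1+y^{-1/(1-\alpha)})$.

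Let $N$ be standard normal and define
\[
h(z)=I(e^{-z}),\qquad h_k(z)=\EE\,h(z+\sqrt k\,N),\quad k>0 .
\]
The function $(k,z)\mapsto h_k(z)$ is smooth, with $\partial_kh_k=\frac12h_k''$. Each $h_k$ is a strictly increasing bijection from $\R$ onto $(0,\infty)$. For $k>0$ put
\[
c(k)=h_k^{-1}(x),\qquad y(k)=e^{-c(k)-k/2},\qquad \bar Z_k=e^{-W_k-k/2},
\]
\[
\xi_k=h\big(c(k)+W_k+k\big)=I\big(y(k)\bar Z_k\big).
\]
Set $\xi_0=x$ and $m(k)=\EE\,U(\xi_k)$. A Gaussian shift gives $\EE[\bar Z_k\xi_k]=h_k(c(k))=x$. Since $U(1)-y\le U^*(y)\le U(I(y))$, the bound on $I$ shows that $m(k)$ is finite and
\begin{equation}\label{eq:dual}
m(k)=\EE\,U^*\big(y(k)\bar Z_k\big)+xy(k),\qquad k>0 .
\end{equation}
The following lemma is proved in the Appendix. Its second part is what singles out the isoelastic utilities.

\begin{lemma}\label{lem:merton}
\begin{itemize}
\item[i)] The function $m$ is strictly increasing on $[0,\infty)$, and for $k>0$,
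\[
\EE[U(\xi_k)^-]\le|U(1)|+\tfrac2x\big(m(k)-U(x/2)\big).
\]
\item[ii)] If $h_a(\cdot+c_1)=h_{a'}(\cdot+c_2)$ for some $0<a<a'$ and $c_1,c_2\in\R$, then $U$ is isoelastic.
\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:informed}
Let Assumption \ref{A2} hold and use the notation \eqref{eq:BZ}, for either choice of $\GG$.
\begin{itemize}
\item[i)] Every $\nu\in\A_\GG$ satisfies
\begin{equation}\label{eq:upper}
\EE[U(V_T(\nu))\mid\hat\Hh_t]\le m(K_T)-\ind_{\{K_T>0\}}\EE\big[\Phi\big(y(K_T)Z_T,V_T(\nu)\big)\mid\hat\Hh_t\big].
\end{equation}
\item[ii)] For every finite $\Hh_0$-measurable $\kappa\ge0$, the strategy
\[
\nu^{(\kappa)}_s=\vartheta_s\,h'_{\kappa-K_s}\big(c(\kappa)+B_s\big)\ind_{\{K_s<\kappa\}}
\]
belongs to $\A_{\hat\HH}$. Its terminal wealth is $h(c(\kappa)+B_T)$ on $\{K_T=\kappa>0\}$.
\end{itemize}
Consequently $u_{\hat\HH}(x)=m(K^c_T)$ and $u_\FF(x)\le\EE[m(K^\circ_T)\mid\F_t]$.
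\end{proposition}

\begin{proof}
The process $K$ is $\Hh_0$-measurable. For real $\lambda$, the process $\exp(i\lambda(B-K)+\lambda^2K/2)$ is therefore a martingale on each event $\{K_T\le n\}$. Thus, for $\Hh_0$-measurable times $t\le\sigma\le\sigma'\le T$,
\begin{equation}\label{eq:gauss}
\text{given }\hat\Hh_\sigma,\qquad B_{\sigma'}-B_\sigma\sim\mathcal N(K_{\sigma'}-K_\sigma,\,K_{\sigma'}-K_\sigma).
\end{equation}

i) On $\{K_T>0\}$, with $y=y(K_T)$, write
\[
U(V_T)=U^*(yZ_T)+yZ_TV_T-\Phi(yZ_T,V_T)
\]
and use \eqref{eq:gauss}, \eqref{eq:dual} and Lemma \ref{lem:super}. On $\{K_T=0\}$ we have $Z=1$, and Jensen's inequality gives the bound $U(x)=m(0)$.

ii) As long as $K_s<\kappa$, It\^o's formula and the heat equation give
\begin{equation}\label{eq:ito}
h_{\kappa-K_s}\big(c(\kappa)+B_s\big)=x+\int_t^sh'_{\kappa-K_u}\big(c(\kappa)+B_u\big)\ud B_u .
\end{equation}
It remains to consider the event $\{0<\kappa\le K_T\}$ and the first time $\zeta$ at which $K=\kappa$. By \eqref{eq:gauss}, $c(\kappa)+B_\zeta$ is a.s.\ a continuity point of $h$. So the left-hand side of \eqref{eq:ito} tends to $h(c(\kappa)+B_\zeta)$ as $s\uparrow\zeta$.

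By \eqref{eq:gauss}, $\EE Z_T=1$, and $B$ is a continuous local martingale under $Z_T\cdot\PP$. A continuous local martingale on $[t,\zeta)$ has finite bracket wherever it converges. Hence $\int(\nu^{(\kappa)})^2\ud\Lambda<\infty$ a.s., and integrability with respect to $A$ follows from the Cauchy--Schwarz inequality. The wealth is non-negative by \eqref{eq:ito}. On $\{K_T=\kappa\}$ we have $B_T=B_\zeta$, which proves ii).

Finally, \eqref{eq:gauss} shows that $\nu^{(K_T)}$ has conditional expected utility $m(K_T)$ given $\hat\Hh_t$. Together with i), this gives the last assertion.
\end{proof}

\subsection{Solution to the original problem and the value of knowing the clock}

In this subsection $\vartheta,K,B,Z$ refer to $\GG=\FF$, so that $K=K^\circ$.

\begin{theorem}\label{thm:power}
Let $U=U_p$. Suppose that Assumption \ref{A1} holds if $p=1$, and that Assumption \ref{A2} holds if $p\ne1$. Then
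\[
\hat\nu_s=\frac xp\,\theta_s\ind_{D^\circ}(s)\exp\Big(\frac{B_s}p-\frac{K^\circ_s}{2p^2}\Big),\qquad t<s\le T,
\]
is optimal in $\A_\FF$. The value, which may be $+\infty$, is
\[
u_\FF(x)=\begin{cases}
\dfrac{x^{1-p}}{1-p}\,\EE\Big[\exp\Big(\dfrac{1-p}{2p}K^\circ_T\Big)\Bigm|\F_t\Big],&p\ne1,\\[2ex]
\log x+\frac12\EE[K^\circ_T\mid\F_t],&p=1.
\end{cases}
\]
\end{theorem}

\begin{proof}
By It\^o's formula, $V(\hat\nu)=x\exp(B/p-K/(2p^2))$, so $\hat\nu\in\A_\FF$. Here $h(z)=e^{z/p}$ and $c(k)=p\log x-k/(2p)$. Under Assumption \ref{A2} it follows that $\hat\nu=\nu^{(K_T)}$ holds $\mathrm d\Lambda$-a.e. For $p\ne1$, a Gaussian computation gives $m(k)=U_p(x)e^{(1-p)k/(2p)}$, and the claim follows from Proposition \ref{prop:informed}.

For $p=1$ we have $V(\hat\nu)=x/Z$, and the negative part of $\log V_T(\hat\nu)$ is at most $Z_T/x$. Optimality follows from Lemma \ref{lem:super} and
\[
\log V_T(\nu)\le\log V_T(\hat\nu)+Z_TV_T(\nu)/x-1 .
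\]
On $\{\EE[K_T\mid\F_t]\le n\}$ the process $B-K$ is a square-integrable martingale, which gives the value there. Stopping $\hat\nu$ when $K$ reaches $n$ yields $\log x+\frac12\EE[K_T\wedge n\mid\F_t]$. So the value is infinite wherever $\EE[K_T\mid\F_t]$ is.
\end{proof}

\begin{remark*}
The drift condition in \cite[Assumption 3]{DHKV24} is $(A\circ\Gamma)_r=\int_0^r\theta_{\Gamma_u}\ud u$, with $\theta$ left-continuous. Because $\Gamma$ is constant on $[\Lambda_{s-},\Lambda_s]$, it forces $\theta\,\Delta\Lambda=0$. Then $\{\theta\ne0\}$ is safe and $K^\circ=K^c=\int\theta^2\ud\Lambda$. By Lemma \ref{lem:proj}, the further hypotheses of \cite[Theorem 4.4]{DHKV24} imply Assumption \ref{A2}. For $t=0$, Theorem \ref{thm:power} thus returns the formulas of \cite[Theorems 4.4 and 4.5]{DHKV24}, without an exponential moment condition.

Strategies there satisfy $\EE\int\nu^2\ud\Lambda<\infty$ and $V_T(\nu)\ge0$. Under Assumption \ref{A2} they belong to $\A_\FF$. Indeed, on each event $\{\int_0^T\theta^2\ud\Lambda\le n\}$, formula \eqref{eq:forward} and Girsanov's theorem make $V(\nu)$ a martingale under the density $\mathcal E(-\int\theta\circ\Gamma\ud W)_\infty$.

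In general the three integrals differ. Take $t=0$, $\theta=1$ and $\Lambda_s=s+\ind_{\{s\ge\tau\}}$ with $\tau$ exponential. Then $K^\circ_T=(T-\tau)^+$, $K^c_T=T$ and $\int_0^T\theta^2\ud\Lambda=T+\ind_{\{\tau\le T\}}$.
\end{remark*}

We now determine when the initial enlargement solves the original problem. Put
\[
\sigma_k=\inf\{s\in[t,T]:K^\circ_s>k\}\wedge T,\qquad k\ge0 .
\]
Under Assumption \ref{A2} these are $\FF^\Lambda$-stopping times. The finiteness condition below holds, for example, if $K^c_T$ is bounded or $U$ is bounded above.

\begin{theorem}\label{thm:iff}
Let Assumption \ref{A2} hold. Fix a utility $U$ and a capital $x>0$ with $\EE[m(K^c_T)\mid\F_t]<\infty$ a.s. The following are equivalent.
\begin{itemize}
\item[(a)] Some $\nu\in\A_\FF$ satisfies $\EE[U(V_T(\nu))\mid\hat\Hh_t]=u_{\hat\HH}(x)$ a.s.
\item[(b)] $u_\FF(x)=\EE[u_{\hat\HH}(x)\mid\F_t]$ a.s.
\item[(c)] $K^\circ_T=K^c_T$ a.s., and either $U$ is isoelastic or $K^\circ_T$ is $\F^\Lambda_{\sigma_0}$-measurable.
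\end{itemize}
In that case $\nu^{(K_T)}$ agrees $\mathrm d\Lambda$-a.e.\ with a strategy in $\A_\FF$ that is optimal for both problems.
\end{theorem}

\begin{proof}
Assume (c). If $U$ is isoelastic, $\nu^{(K_T)}$ agrees $\mathrm d\Lambda$-a.e.\ with $\hat\nu$. If $K_T$ is $\F^\Lambda_{\sigma_0}$-measurable, then $\nu^{(K_T)}\ind_{(\sigma_0,T]}$ is $\FF$-predictable, and it agrees with $\nu^{(K_T)}$ $\mathrm d\Lambda$-a.e.\ because $K_{\sigma_0}=0$. In both cases Proposition \ref{prop:informed} gives (a). By Lemma \ref{lem:merton} i), the negative part of the terminal utility has finite conditional expectation given $\F_t$. The tower property then gives (b) and the last assertion.

Now assume (a) or (b).

\emph{Step 1: the optimal informed wealth is a limit of $\FF$-wealths.} By Proposition \ref{prop:informed} and the strict monotonicity of $m$, either condition forces $K^\circ_T=K^c_T$ a.s. Write $y=y(K_T)$. We claim that there are $\nu^n\in\A_\FF$, with wealths $V^n$, such that
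\begin{equation}\label{eq:phi0}
\Phi(yZ_T,V^n_T)\to0\quad\text{a.s.\ on }\{K_T>0\}.
\end{equation}
Under (a), a constant sequence works by \eqref{eq:upper}. Under (b), note that strategies can be pasted on $\F_t$-events. So there are $\nu^n\in\A_\FF$ with $U(x)\le J(\nu^n)\uparrow u_\FF(x)$. By \eqref{eq:upper},
\[
\EE\big[\ind_{\{K_T>0\}}\Phi(yZ_T,V^n_T)\mid\F_t\big]\le u_\FF(x)-J(\nu^n)\to0,
\]
and a subsequence satisfies \eqref{eq:phi0}.

On $\{K_T>0\}$ the conditional law of $yZ_T$ given $\hat\Hh_t$ has no atoms. So, almost surely on this event, the non-negative convex function $\Phi(yZ_T,\cdot)$ has the unique zero $\xi=h(c(K_T)+B_T)$. Hence $V^n_T\to\xi$ a.s.\ on $\{K_T>0\}$.

\emph{Step 2: it is observable at intermediate times.} Fix $k>0$. Put $\sigma=\sigma_k$ and
\[
\Omega_k=\{K_T>k\}=\{\sigma<T\}\in\F^\Lambda_\sigma,\qquad g_\kappa(z)=h_{\kappa-k}(c(\kappa)+z),\quad\kappa>k .
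\]
On $\Omega_k$ we have $K_\sigma=k$. Lemma \ref{lem:super}, Fatou's lemma and \eqref{eq:gauss} give, on $\Omega_k$,
\[
Z_\sigma\liminf_nV^n_\sigma\ge\EE[Z_T\xi\mid\hat\Hh_\sigma]=Z_\sigma\,g_{K_T}(B_\sigma).
\]
Since $\Omega_k\in\Hh_0$, the integral of the left-hand side over $\Omega_k$ is at most $x\PP(\Omega_k)$. The integral of the right-hand side equals $x\PP(\Omega_k)$. So equality holds a.s.\ on $\Omega_k$, and $\ind_{\Omega_k}g_{K_T}(B_\sigma)$ is $\F_\sigma$-measurable.

\emph{Step 3: it reveals $K_T$.} Let $F_k$ be the distribution function of $\mathcal N(k,k)$. By \eqref{eq:gauss}, for $v>0$,
\[
\PP\big(\Omega_k\cap\{g_{K_T}(B_\sigma)\le v\}\mid\F^\Lambda_T\big)=\ind_{\Omega_k}F_k\big(g_{K_T}^{-1}(v)\big).
\]
By Step 2 and Lemma \ref{lem:proj}, the left-hand side is $\F^\Lambda_\sigma$-measurable. Hence so is $\ind_{\Omega_k}g^{-1}_{K_T}(v)$.

Suppose $U$ is not isoelastic. By Lemma \ref{lem:merton} ii), the functions $g_\kappa$, $\kappa>k$, are pairwise distinct. The Borel map sending $\kappa$ to the sequence of values $g_\kappa^{-1}(v)$, with $v>0$ rational, is therefore injective. By the Lusin--Souslin theorem its inverse is Borel. So $\ind_{\Omega_k}K_T$ is $\F^\Lambda_\sigma$-measurable. Off $\Omega_k$ we have $K_T=K_\sigma$.

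Thus $K_T$ is $\F^\Lambda_{\sigma_k}$-measurable for every $k>0$. Since $\sigma_k\downarrow\sigma_0$ as $k\downarrow0$ and the filtration is right-continuous, $K_T$ is $\F^\Lambda_{\sigma_0}$-measurable. This proves (c).
\end{proof}

The last result measures how far the upper bound can be from the true value, even when the clock has no jumps.

\begin{theorem}\label{thm:gap}
\begin{itemize}
\item[i)] Let Assumption \ref{A2} hold, and suppose that $K^\circ_T=K^c_T$ takes at most $n$ values. Then, for every utility,
\[
\EE[u_{\hat\HH}(x)\mid\F_t]\le u_\FF(nx).
\]
\item[ii)] Let $n\ge2$ and $0<\lambda<n$. There are a bounded utility and a bounded, continuous, strictly increasing time-change such that, for $t=0$ and $\theta=1$, the variable $K^\circ_T=K^c_T$ takes $n$ values and $\EE[u_{\hat\HH}(1)]>u_\FF(\lambda)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $k_1,\dots,k_n$ include all values of $K_T$. The strategies $\nu^{(k_i)}$ are $\FF$-predictable, and their sum is admissible for the capital $nx$. On $\{K_T=k_i\}$ its terminal wealth is at least $V_T(\nu^{(k_i)})=V_T(\nu^{(K_T)})$. This proves i). The example for ii) is in the Appendix.
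\end{proof}

\paragraph{Conclusion.}
For a strictly increasing independent clock, the progressive enlargement carries the optimisation problem to market time without changing its value. For drifts satisfying Assumption \ref{A2} and finite values, the initial enlargement does so exactly in the cases listed in Theorem \ref{thm:iff}. That theorem uses the Gaussian nature of the noise twice: to exclude trading at the jumps of the clock, and to solve a convolution equation. We have not treated its analogue for L\'evy noise, or for drifts that depend on $M$.

\begin{thebibliography}{DHKV24}
\bibitem[AGHH26]{AGHH26} E. Abi Jaber, F. Gutekunst, M. Herdegen and D. Hobson. Optimal investment and consumption in financial markets with integrated variance clocks. arXiv:2609.26349, 2026.
\bibitem[BEJM08]{BEJM08} C. Blanchet-Scalliet, N. El Karoui, M. Jeanblanc and L. Martellini. Optimal investment decisions when time-horizon is uncertain. \emph{J. Math. Econom.} 44, 2008.
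\bibitem[Den60]{Den60} J. Deny. Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{S\'eminaire Brelot--Choquet--Deny, Th\'eorie du potentiel} 4, 1959--1960.
\bibitem[DHKV24]{DHKV24} G. Di Nunno, H. Haferkorn, A. Khedher and M. Vanmaele. Utility maximisation and change of variable formulas for time-changed dynamics. arXiv:2407.02915, 2024.
\bibitem[GK03]{GK03} T. Goll and J. Kallsen. A complete explicit solution to the log-optimal portfolio problem. \emph{Ann. Appl. Probab.} 13, 2003.
\bibitem[Jac79]{Jac79} J. Jacod. \emph{Calcul stochastique et probl\`emes de martingales}. Springer, 1979.
\bibitem[Jac80]{Jac80} J. Jacod. Int\'egrales stochastiques par rapport \`a une semi-martingale vectorielle et changements de filtration. \emph{S\'eminaire de probabilit\'es} 14, 1980.
\bibitem[JS03]{JS03} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.
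\bibitem[KK07]{KK07} I. Karatzas and C. Kardaras. The num\'eraire portfolio in semimartingale financial models. \emph{Finance Stoch.} 11, 2007.
\bibitem[KMK10]{KMK10} J. Kallsen and J. Muhle-Karbe. Utility maximization in models with conditionally independent increments. \emph{Ann. Appl. Probab.} 20, 2010.
\bibitem[Kob11]{Kob11} K. Kobayashi. Stochastic calculus for a time-changed semimartingale and the associated stochastic differential equations. \emph{J. Theoret. Probab.} 24, 2011.
\bibitem[KrS06]{KrS06} D. Kramkov and M. S\^{\i}rbu. Sensitivity analysis of utility-based prices and risk-tolerance wealth processes. \emph{Ann. Appl. Probab.} 16, 2006.
\bibitem[KS98]{KS98} I. Karatzas and S. E. Shreve. \emph{Methods of Mathematical Finance}. Springer, 1998.
\bibitem[Kus10]{Kus10} S. Kusuoka. Malliavin calculus for stochastic differential equations driven by subordinated Brownian motions. \emph{Kyoto J. Math.} 50, 2010.
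\bibitem[Mos68]{Mos68} J. Mossin. Optimal multiperiod portfolio policies. \emph{J. Business} 41, 1968.
\bibitem[MZ10]{MZ10} M. Musiela and T. Zariphopoulou. Portfolio choice under space-time monotone performance criteria. \emph{SIAM J. Financial Math.} 1, 2010.
\bibitem[SY78]{SY78} C. Stricker and M. Yor. Calcul stochastique d\'ependant d'un param\`etre. \emph{Z. Wahrsch. Verw. Gebiete} 45, 1978.
\end{thebibliography}

\appendix
\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:proj}.}
First let $\sigma=s<T$ be deterministic. For every $u\in(s,T]$, the variable $Y$ is a.s.\ a measurable function of $W$ and $(\Lambda_v)_{v\le u}$. By independence, $\EE[Y\mid\F^\Lambda_T]$ is obtained by integrating out $W$, so it is $\F^\Lambda_u$-measurable. Let $u\downarrow s$. The case $s=T$ is trivial. For general $\sigma$, apply the deterministic case to $Y\ind_{\{\sigma\le s\}}$. \qed

\medskip
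\noindent\textbf{Proof of Lemma \ref{lem:jumps}.}
i) Condition on $\F^\Lambda_T$. The intervals $(a_n,a_n+\delta_n)$ are then deterministic and disjoint, and they do not meet the range of $\Lambda$. The variable $\beta^n_u$ is the Wiener integral of a function supported in the $n$th interval and having integral zero. The variable $M_s$ is the Wiener integral of $\ind_{[0,\Lambda_s]}$, which is constant on that interval. These jointly Gaussian variables are therefore uncorrelated. So, conditionally, the $\beta^n$ are independent standard Brownian bridges, independent of $M$. Their joint law does not depend on $\Lambda$, which proves i).

ii) For $\nu=\ind_F\ind_{(s,T]}$ with $F\in\Hh_{\Lambda_s}$, we have
\[
F\cap\{s<\tau_n\le T\}=F\cap\{\Lambda_s\le a_n\}\cap\{s<\tau_n\le T\}\in\Hh_{a_n}.
\]
The monotone class theorem gives the first claim. For the second, $\Delta M_{\tau_n}=W_{a_n+\delta_n}-W_{a_n}$ with $a_n$ and $\delta_n$ both $\Hh_0$-measurable, so the strong Markov property applies. \qed

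\medskip
\noindent\textbf{Proof of Proposition \ref{prop:safe}.}
Put $w=e^{-\Lambda_T}$ and $\Lambda^d=\Lambda-\Lambda^c$. The Radon--Nikodym theorem gives an $\FF^\Lambda$-predictable $\rho$ with values in $[0,1]$ such that
\[
\EE\Big[w\int_0^T\phi\ud\Lambda^d\Big]=\EE\Big[w\int_0^T\phi\rho\ud\Lambda\Big]
\]
for all bounded $\FF^\Lambda$-predictable $\phi$. This identity extends to bounded $\FF$-predictable $\phi$. Indeed, for $\phi=\ind_F\ind_{(s,T]}$ with $F\in\F_s$, we may replace $\ind_F$ on both sides by $\PP(F\mid\F^\Lambda_T)$, which is $\F^\Lambda_s$-measurable by Lemma \ref{lem:proj}. The monotone class theorem does the rest.

Let $D^\circ=\{\rho=0\}\cap(\Omega\times(0,T])$. Taking $\phi=\ind_{D^\circ}$ shows that $D^\circ$ is safe. Taking $\phi=\ind_D$ for a safe $D$ gives $\int\ind_D\,\rho\ud\Lambda=0$ a.s., which is the asserted maximality.

An $\FF^\Lambda$-predictable set $D$ is safe exactly when $\int\ind_D\ud\Pi=0$ a.s. So $\mathrm d\Lambda^\circ=\ind_{D^\circ}\ud\Lambda^c$ is singular with respect to $\mathrm d\Pi$. Write $\mathrm d\Pi=\psi\ud(\Pi+\Lambda^c)$ with $\psi$ predictable \cite[Proposition I.3.13]{JS03}. The set $\{\psi=0\}$ is safe, so it lies in $D^\circ$ up to a $\mathrm d\Lambda$-null set. On $\{\psi>0\}$ we have $\mathrm d\Lambda^c\ll\mathrm d\Pi$. Hence $\mathrm d\Lambda^c-\mathrm d\Lambda^\circ\ll\mathrm d\Pi$. \qed

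\medskip
\noindent\textbf{Proof of Lemma \ref{lem:merton}.}
i) For $0\le j<k$ we have $\EE[\bar Z_k\xi_j]=x$. By \eqref{eq:dual},
\[
m(k)-m(j)=\EE\,\Phi\big(y(k)\bar Z_k,\xi_j\big)\ge0,
\]
with equality only if $\xi_j=\xi_k$ a.s. This is impossible, because $\xi_j$ is a function of $W_j$, while $\xi_k$ is unbounded given $W_j$.

Next, $U(\xi_k)\ge U^*(y(k)\bar Z_k)\ge U(1)-y(k)\bar Z_k$, so $\EE[U(\xi_k)^-]\le|U(1)|+y(k)$. Inserting $U^*(y)\ge U(x/2)-yx/2$ in \eqref{eq:dual} gives $y(k)\le\frac2x(m(k)-U(x/2))$.

ii) Put $f=h_a$, $\delta=a'-a$ and $\mu=c_2-c_1$. The hypothesis says that
\[
f(z)=\EE f(z+\mu+\sqrt\delta\,N),\qquad z\in\R .
\]
By Deny's theorem \cite{Den60}, $f$ is a mixture of exponentials. We include a direct proof for this Gaussian case. Let $\varphi_s$ be the density of $\mathcal N(0,s)$. Iterating the equation $n$ times gives
\[
f(z)e^{z^2/(2n\delta)}=\int e^{z(w-n\mu)/(n\delta)}f(w)\varphi_{n\delta}(w-n\mu)\ud w=\int e^{\gamma z}\rho_n(\mathrm d\gamma),
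\]
where $\rho_n$ is a positive measure of mass $f(0)$. For every $z$, the left-hand side is bounded in $n$. So $(\rho_n)$ is tight, and every exponential is uniformly integrable with respect to it. A weak limit point $\rho$ therefore satisfies $f(z)=\int e^{\gamma z}\rho(\mathrm d\gamma)$.

Insert this in the equation for $f$. Uniqueness of Laplace transforms gives $\gamma\mu+\gamma^2\delta/2=0$ for $\rho$-a.e.\ $\gamma$. So $\rho$ is carried by $\{0,-2\mu/\delta\}$. Since $f>0$ and $f(-\infty)=0$, we conclude that $f(z)=C_1e^{\gamma z}$ with $C_1,\gamma>0$.

Gaussian convolution is injective on functions of exponential growth, again by uniqueness of Laplace transforms. Hence $h(z)=C_2e^{\gamma z}$ almost everywhere, and everywhere by monotonicity. Thus $I(y)=C_2y^{-\gamma}$. At every $v>0$, the function $U$ then has the supergradient $(v/C_2)^{-1/\gamma}$. So $U$ is isoelastic with $p=1/\gamma$. \qed

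\medskip
\noindent\textbf{Proof of Theorem \ref{thm:gap} ii).}
Let $\Psi(a)=\PP(N>a)$. For a large parameter $a$ and $i=1,\dots,n$, put
\[
k_i=1+\frac in,\qquad d_i=e^{a\sqrt{k_i}-k_i/2},\qquad q=\Big(\sum_id_i^{-1}\Big)^{-1},\qquad L=\frac1{\Psi(a)} .
\]
Let $\kappa$ be independent of $W$, with $\PP(\kappa=k_i)=q/d_i$. Take $T=2$ and
\[
\Lambda_s=s\wedge1+(\kappa-1)(s-1)^+,\qquad U(v)=v\wedge L+\frac v{1+v}.
\]
Then $K^\circ_T=K^c_T=\kappa$, and $\F_0$ is trivial. Let $\QQ_i=Z_T\cdot\PP(\,\cdot\mid\kappa=k_i)$, with expectation $\EE_i$. Under $\QQ_i$, the pair $(B_1,B_T)$ has the law of a standard Brownian motion at times $1$ and $k_i$. On $\{\kappa=k_i\}$ we have $1/Z_T=d_iR_i$, where $R_i=e^{B_T-a\sqrt{k_i}}$.

\emph{The informed investor.} The payoff $L\ind_{\{R_i>1\}}$ has $\QQ_i$-expectation $1$. By \eqref{eq:dual} with $x=1$, its expected utility given $\kappa=k_i$ is at most $m(k_i)$. Hence
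\[
m(k_i)\ge d_iL\,\EE_i[R_i\ind_{\{R_i>1\}}]\ge d_i,\qquad\text{and so}\qquad\EE[u_{\hat\HH}(1)]\ge nq .
\]

\emph{The uninformed investor.} Fix $\delta>0$, depending only on $n$, such that the events
\[
E_i=\big\{|B_1-a/\sqrt{k_i}|<\delta a\big\}
\]
are disjoint. Let $V$ be the wealth of an $\FF$-admissible strategy with capital $\lambda$. Pointwise,
\[
R_i(V_T\wedge L)\le\frac{V_T}a+V_T\ind_{E_i}+L\ind_{\{R_i>1/a\}\setminus E_i}+L(R_i-1)^+ .
\]
We bound the four $\QQ_i$-expectations as $a\to\infty$, uniformly in the strategy.

By Lemma \ref{lem:super}, $V$ is a continuous $\QQ_i$-supermartingale, so the first term contributes at most $\lambda/a$. Since the clock is deterministic on $[0,1]$ and $V$ is continuous, $V_1$ is a function of $(W_r)_{r\le1}$. All the $\QQ_i$ agree on such variables. Therefore
\[
\sum_i\EE_i[V_T\ind_{E_i}]\le\sum_i\EE_1[V_1\ind_{E_i}]\le\lambda .
\]

For large $a$, the event $\{R_i>1/a\}\setminus E_i$ is contained in
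\[
\big\{B_T>a(\sqrt{k_i}+\delta/2)\big\}\cup\big\{B_T>a\sqrt{k_i}-\log a,\ |B_1-B_T/k_i|\ge\delta a/2\big\}.
\]
Under $\QQ_i$, the variable $B_1-B_T/k_i$ is centred Gaussian with variance at most $1$, and it is independent of $B_T$. Both events thus have probability at most $e^{-(1/2+\varepsilon)a^2}$ for some $\varepsilon>0$ and all large $a$. As $L=O(ae^{a^2/2})$, the third term contributes $o(1)$.

Finally, Mills' ratio gives
\[
L\,\EE_i[(R_i-1)^+]=\frac{\Psi(a-\sqrt{k_i})}{d_i\Psi(a)}-1\to0 .
\]
Summing over $i$, we obtain
\[
\EE\,U(V_T)\le1+q\sum_i\EE_i[R_i(V_T\wedge L)]\le1+q(\lambda+o(1)).
\]
Since $q\to\infty$ and $\lambda<n$, it follows that $u_\FF(\lambda)<nq\le\EE[u_{\hat\HH}(1)]$ for large $a$. \qed

\end{document}
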